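\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title[Undecidability of Finite Termination]{Weak Sharpness and the Undecidability of Finite Termination of the Proximal Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Variational inequalities; Weak sharp solutions; Linear complementarity problems;
Exact proximal point method; Finite termination; Undecidability.}

\subjclass[2020]{49J40; 90C33; 47H05; 65K15; 03D35}

\begin{abstract}
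The exact proximal point method solves a monotone variational inequality in finitely many steps
whenever the solution set is weakly sharp. We ask which condition is both necessary and sufficient for
termination from every starting point. If the feasible set is polyhedral and the mapping is constant
on the solution set, the answer is weak sharpness itself. Without constancy there is no effective answer.
We prove that termination from every starting point is undecidable for monotone linear complementarity
problems with rational data, even when the solution set is a known half-line and all solutions but one
are strictly complementary. This holds for each sequence of step sizes bounded away from zero.
We also show that the number of iterations has no computable bound, and we construct a problem on which
finite termination holds for all small constant step sizes and fails for all large ones.
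\end{abstract}

\maketitle


\section{Introduction}

Rockafellar \cite{R76} proved that the proximal point method stops after finitely many steps when zero is
an interior point of some value of the operator. Luque \cite{L84} extended this to problems with more than one
solution. In convex minimization, Ferris \cite{F91} derived the same conclusion from weak sharp minima,
a notion developed by Burke and Ferris \cite{BF93} and carried over to variational inequalities by
Marcotte and Zhu \cite{MZ98}. Termination of the proximal point method for weakly sharp variational
inequalities was then proved by Xiu and Zhang \cite{XZ05} and, in Hilbert spaces, by Matsushita and Xu \cite{MX14}.
Al-Homidan, Ansari and Nguyen \cite{AAN17} bounded the number of iterations explicitly. They also
characterized weak sharpness by an error bound, assuming that the mapping is constant on the solution set.

Finite termination does occur outside this theory. Spingarn \cite{S85} and Bauschke, Dao, Noll and Phan \cite{BDNP16}
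established it for certain Douglas--Rachford iterations, which are proximal point iterations for which Luque's
condition can fail. Wang, Zhao, Song and Hu \cite{WZSH24} weakened weak sharpness to a condition that involves the
generated sequence. For degenerate primal-dual problems, finite identification of active constraints is
studied in \cite{DILY26,PDHG}. These results suggest looking for a condition on the data of the problem
that is \emph{equivalent} to termination from every starting point.

In this paper, we show that the answer depends on the constancy assumption of \cite{AAN17}.
On a polyhedron, with a mapping that is constant on the solution set, weak sharpness is the exact
condition (Theorem \ref{TH1}). Our main result (Theorem \ref{TH3} and Corollary \ref{CO1}) is that, without this assumption,
no condition that an algorithm can check is exact. The problems we use are monotone linear complementarity problems
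whose solution set is a fixed half-line. The method converges on all of them, and weak sharpness breaks down only at the
endpoint of the half-line. Nevertheless, termination from every starting point is undecidable,
whichever step sizes bounded away from zero are prescribed. As applications, we show that the iteration
estimate of \cite{AAN17} has no computable counterpart for these problems, and that enlarging the step size can destroy termination.

We reduce from the theorem of Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT01} on saturated linear systems.
Another related result, due to Gamarnik and Katz \cite{GK15}, is the undecidability of stability in the Skorokhod problem.
Those systems need not be monotone, whereas our iteration is the resolvent of a monotone operator and has to be
controlled for all starting points and step sizes. To our knowledge, the decidability of its
termination has not been considered before.


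\section{Preliminaries}

We work in $\R^d$ with the Euclidean inner product and norm. Inequalities between vectors and the positive part
$x_+$ are taken coordinatewise, and $\one$ is a vector of ones. A square matrix $M$, symmetric or not, is
\textit{positive definite} if $\langle Mx,x\rangle>0$ for all $x\ne0$.
For a closed convex set $X$, we write $P_X$, $T_X(x)$ and $N_X(x)$ for the projection, the tangent cone and the normal cone.

Let $F:X\to\R^d$ be continuous and monotone. The associated variational inequality has the solution set
$$X^*=\{x\in X: -F(x)\in N_X(x)\},$$
which is closed and convex and is assumed to be nonempty. When $X=\R^d_+$ and $F$ is affine, this is a monotone
\textit{linear complementarity problem}. We call $X^*$ \textit{weakly sharp with modulus} $\alpha>0$ if
\begin{equation}\label{WS}
\langle F(x^*),v\rangle\ge\alpha\|v\|\quad\text{for all } x^*\in X^*,\ v\in T_X(x^*)\cap N_{X^*}(x^*).
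\end{equation}
This is the form of the condition used in \cite{AAN17}. It agrees with the definition in \cite{MZ98} when $F$ is constant on $X^*$.

\begin{Definition}
A \textit{proximal sequence} of $F$ with steps $\gamma_n>0$ is a sequence $\{x_n\}$ in $X$ such that
\begin{equation}\label{PPA}
x_{n+1}=P_X\big(x_n-\gamma_nF(x_{n+1})\big),\quad n=1,2,\ldots
\end{equation}
It \textit{terminates} if $x_n\in X^*$ for some $n$. The steps are \textit{admissible} if $\inf_n\gamma_n>0$.
The problem has the \textit{finite termination property} for $\{\gamma_n\}$ if every proximal sequence with these steps terminates.
\end{Definition}

Relation (\ref{PPA}) is the exact proximal point method. The map $x_n\mapsto x_{n+1}$ is well defined and
nonexpansive, its fixed point set is $X^*$, and for admissible steps $\{x_n\}$ converges to a point of $X^*$ \cite{R76}.
On $X=\R^d_+$, relation (\ref{PPA}) means that
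\begin{equation}\label{CP}
\begin{gathered}
x_n\le x_{n+1}+\gamma_nF(x_{n+1}),\\
\text{with equality in every coordinate in which $x_{n+1}$ is positive.}
\end{gathered}
\end{equation}
A proximal sequence of a square \emph{matrix} $G$, monotone or not, is a sequence of nonnegative vectors satisfying (\ref{CP}) with $F(x)=Gx$.

We shall use the following two results.

\begin{Theorem}[{\cite[Theorem 4.6]{AAN17}}]\label{AAN}
If $X^*$ is weakly sharp with modulus $\alpha$ and $\gamma_n\ge a>0$ for all $n$, then every proximal sequence terminates
within $1+\dist(x_1,X^*)^2/(a\alpha)^2$ iterations.
\end{Theorem}

\begin{Theorem}[\cite{BBKT01}]\label{BBKT}
Let $\sigma$ be the projection of $\R^q$ onto $[-1,1]^q$. No algorithm decides, given $q$ and a rational $q\times q$ matrix $S$,
whether the map $\varphi(x)=\sigma(Sx)$ is nilpotent, that is, whether some iterate of $\varphi$ is identically zero.
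\end{Theorem}

All data given to or produced by an algorithm are rational. We often choose a constant subject to a condition that holds for all
sufficiently small, or all sufficiently large, positive values. Each such condition is a first-order statement about real numbers, and hence
decidable \cite{T51}, so a suitable rational value can be found by search.


\section{Necessity of Weak Sharpness}

We begin with a converse of Theorem \ref{AAN}.

\begin{Theorem}\label{TH1}
Let $X$ be a polyhedron, let $F$ be constant on $X^*$, and let $\{\gamma_n\}$ be admissible. The problem has the
finite termination property for $\{\gamma_n\}$ if and only if $X^*$ is weakly sharp.
\end{Theorem}

\begin{proof}
Sufficiency is Theorem \ref{AAN}. Assume the finite termination property. Let $a=\inf_n\gamma_n$, let $c$ be the value of $F$ on $X^*$, and let
$$Y=\{x\in X:-c\in N_X(x)\}\supset X^*$$
be the set of minimizers of $\langle c,\cdot\rangle$ on $X$. We claim that $Y=X^*$.

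Otherwise, since $Y$ is convex and $X^*$ is closed, some $x^*\in X^*$ is a limit of points of $Y\setminus X^*$.
A polyhedron has finitely many normal cones, so there is $\varepsilon>0$ with
$\dist(-c,N_X(x))\ge\varepsilon$ for all $x\in X\setminus Y$. Choose $\rho\in(0,a\varepsilon/4)$ such that
$\|F(x)-c\|\le\varepsilon/2$ whenever $x\in X$ and $\|x-x^*\|\le\rho$. Start from $x_1\in Y\setminus X^*$ with $\|x_1-x^*\|\le\rho$.
Then $\|x_n-x^*\|\le\rho$ for all $n$, and the vector
$$\gamma_n^{-1}(x_n-x_{n+1})-F(x_{n+1})\in N_X(x_{n+1})$$
is at distance less than $\varepsilon$ from $-c$. Hence all $x_n$ lie in $Y$. If $x_{n+1}\in X^*$, then
$x_{n+1}=P_X(x_n-\gamma_nc)=x_n$. By induction, no $x_n$ lies in $X^*$. This contradiction proves the claim.

Hoffman's bound \cite{H52} now gives $\alpha>0$ with $\langle c,x-x^*\rangle\ge\alpha\,\dist(x,X^*)$ for all $x\in X$ and $x^*\in X^*$.
If $v\in T_X(x^*)\cap N_{X^*}(x^*)$ and $t>0$ is small, then $x=x^*+tv$ lies in $X$ and $\dist(x,X^*)=t\|v\|$. This yields (\ref{WS}).
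\end{proof}

\begin{Remark}
The equality $Y=X^*$ is the minimum principle sufficiency property, whose connection with weak sharpness is known from
\cite{FM92,MZ98}. The argument with normal cones is the usual one for face identification \cite{BM94}.
The mapping $F$ is constant on $X^*$ if, for example, the solution is unique or $F$ is inverse strongly monotone.
For affine $F$ and polyhedral $X$, weak sharpness is a first-order statement about the data. Hence the finite termination property is decidable in these cases.
\end{Remark}

We now introduce a class of problems in which $X^*$ is one-dimensional and $F$ varies along it.

\begin{Definition}
Let $p$ be a vector with positive coordinates and let $M$ be a positive definite matrix of the same size $d-1\ge1$.
The \textit{ray problem} $(p,M)$ is the linear complementarity problem on $X=\R_+\times\R^{d-1}_+$ with
$$F(h,\xi)=\big(-\langle p,\xi\rangle,\ (h-1)p+M\xi\big).$$
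\end{Definition}

The quadratic form of the linear part of $F$ is $\langle M\xi,\xi\rangle$, so $F$ is monotone.
Since $\langle p,\xi\rangle\ge0$ on $X$, the projection in (\ref{PPA}) never acts on the first coordinate.
Writing $s=1-h$, we see that the proximal sequences are the sequences with $s_1\le1$, $\xi_n\ge0$ and
\begin{equation}\label{RAY}
s_n=s_{n+1}+\gamma_n\langle p,\xi_{n+1}\rangle,\qquad
\xi_n\le\xi_{n+1}+\gamma_n(M\xi_{n+1}-s_{n+1}p),
\end{equation}
where equality holds in the coordinates in which $\xi_{n+1}$ is positive.

\begin{Lemma}\label{LM1}
Every ray problem has the following properties.
\begin{itemize}
\item[{\rm (a)}] $X^*=\{(h,0):h\ge1\}$, and $X^*$ is not weakly sharp. Every solution other than $\bar x=(1,0)$ is strictly complementary.
\item[{\rm (b)}] A proximal sequence with admissible steps fails to terminate if and only if $s_n>0$ for all $n$.
\item[{\rm (c)}] If the finite termination property holds for a constant step $\gamma$, then there is $\ell$ such that every proximal sequence with this
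step terminates within $\ell$ iterations.
\end{itemize}
\end{Lemma}

\begin{proof}
(a)\ For $(h,\xi)\in X$, the inequality $F(h,\xi)\ge0$ holds exactly when $\xi=0$ and $h\ge1$, and then $F(h,0)=(0,(h-1)p)$.
This identifies $X^*$ and gives strict complementarity for $h>1$. Condition (\ref{WS}) fails at $\bar x$ with $v=(-1,0)$.

(b)\ If $s_n>0$ for all $n$, the sequence does not terminate, by (a). The sequence $\{s_n\}$ is nonincreasing.
If $s_n\le0$ for some $n$, then either $\xi_{n+1}=0$, so that $x_{n+1}\in X^*$, or $s_{n+1}<0$.
Taking the inner product of the second relation in (\ref{RAY}) with $\xi_{n+1}$ gives an equality, from which
\begin{equation}\label{DEC}
\|\xi_{n+1}\|\le\|\xi_n\|-\gamma_n|s_n|\min_ip_i\quad\text{whenever } s_n<0 \text{ and } \xi_{n+1}\ne0 .
\end{equation}
Thus the sequence terminates once $s_n$ is negative.

(c)\ Let $J$ be the map $x_n\mapsto x_{n+1}$ and let $\Sigma=\{x\in X:\|x-\bar x\|=1\}$. By (\ref{RAY}), the only $x\in X$ with $J(x)=\bar x$ is $\bar x$.
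So for each $x\in\Sigma$ there is $n$ with $J^n(x)=(h,0)$ and $h>1$. By continuity and (\ref{DEC}), $J^{n+1}$ maps a neighbourhood of $x$ in $X$ into $X^*$.
Compactness gives $\ell$ with $J^\ell(\Sigma)\subset X^*$. Every point of $X$ has the form $\bar x+t(x-\bar x)$ with $x\in\Sigma$ and $t\ge0$,
and (\ref{RAY}) is positively homogeneous in $(s,\xi)$. Hence $J^\ell(X)\subset X^*$.
\end{proof}

\begin{Example}
Let $d=2$, $p=1$ and $M=\nu>0$, and let $\gamma_n\ge a>0$. The finite termination property holds if and only if $\nu<2$.
Indeed, along a nonterminating sequence the ratios $\omega_n=\xi_n/s_n$ satisfy
$$0\le\omega_n\le\frac{(1+\gamma_n\nu)\omega_{n+1}-\gamma_n}{1+\gamma_n\omega_{n+1}}
=\omega_{n+1}-\frac{\omega_{n+1}^2-\nu\omega_{n+1}+1}{\gamma_n^{-1}+\omega_{n+1}}.$$
The first fraction shows that $\omega_n\le\nu+1/a$ for all $n$. If $\nu<2$, the second then shows that $\omega_{n+1}-\omega_n$ is bounded below by a positive constant,
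which is impossible. If $\nu\ge2$, let $\omega>0$ solve $\omega^2-\nu\omega+1=0$. Then $s_1=1$, $s_{n+1}=s_n/(1+\gamma_n\omega)$ and $\xi_n=\omega s_n$ define a nonterminating sequence.
\end{Example}

So weak sharpness is not necessary in general. In the next section we show that the criterion $\nu<2$ has no effective extension to all ray problems.


\section{Undecidability of Finite Termination}

We first prove an abstract result. It turns the question whether a proximal sequence can remain forever in a prescribed polyhedral cone into
a question about termination. We then apply it to a matrix whose proximal sequences simulate a piecewise linear iteration.

\begin{Theorem}\label{TH2}
From a positive definite $m\times m$ matrix $L$ and a polyhedral cone $C\subset\R^m_+$, one can compute a ray problem such that
the following hold for all admissible steps $\{\gamma_n\}$.
\begin{itemize}
\item[{\rm (a)}] If $L$ has a proximal sequence in $C\setminus\{0\}$ with steps $\{\gamma_n\}$, then the ray problem has a nonterminating proximal sequence with the same steps.
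\item[{\rm (b)}] If the ray problem has a nonterminating proximal sequence with steps $\{\gamma_n\}$, then, for some $n_0$, the matrix $L$ has a proximal sequence in $C\setminus\{0\}$
with steps $\{\gamma_n\}_{n\ge n_0}$.
\end{itemize}
\end{Theorem}

\begin{proof}
Write $C=\{u\in\R^m_+:Eu\le0\}$, and choose $\kappa>0$ with $\langle Lu,u\rangle\ge2\kappa\|u\|^2$ for all $u$. Define a linear map on $\R\times\R^m$ by
$$\Lambda(t,u)=\big(0,\ t-\langle\one,u\rangle,\ Eu\big),$$
whose first coordinate is identically zero. Let $\xi=(t,r,u)$, where $r$ has as many coordinates as $\Lambda$. Put $p=(\kappa,\varepsilon\one,\varepsilon\one)$ and
$$M\xi=\big(2\kappa t+\varepsilon\langle\one,u\rangle,\ \ \kappa r+\varepsilon t\one-\varepsilon\Lambda(t,u),\ \ Lu+\varepsilon t\one\big).$$
For $\varepsilon=0$ this matrix is positive definite. Fix $\varepsilon>0$ so small that it remains positive definite and $\varepsilon\sqrt m\le\kappa$.
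With $\delta_n=s_n-t_n$, the relations (\ref{RAY}) become
\begin{align}
s_n&=s_{n+1}+\gamma_n\big(\kappa t_{n+1}+\varepsilon\langle\one,r_{n+1}\rangle+\varepsilon\langle\one,u_{n+1}\rangle\big),\label{E1}\\
t_n&\le t_{n+1}+\gamma_n\big(\kappa t_{n+1}-\kappa\delta_{n+1}+\varepsilon\langle\one,u_{n+1}\rangle\big),\label{E2}\\
r_n&\le r_{n+1}+\gamma_n\big(\kappa r_{n+1}-\varepsilon\delta_{n+1}\one-\varepsilon\Lambda(t_{n+1},u_{n+1})\big),\label{E3}\\
u_n&\le u_{n+1}+\gamma_n\big(Lu_{n+1}-\varepsilon\delta_{n+1}\one\big),\label{E4}
\end{align}
with equality in the coordinates in which $\xi_{n+1}$ is positive. Set $\Pi_1=1$ and $\Pi_{n+1}=(1+\kappa\gamma_n)\Pi_n$.

(a)\ Let $\{u_n\}$ be the given sequence, scaled so that $\langle\one,u_1\rangle\le1$. By (\ref{CP}),
$\langle u_n,u_{n+1}\rangle\ge(1+2\kappa\gamma_n)\|u_{n+1}\|^2$, and therefore
$$\kappa\gamma_n\Pi_n\|u_{n+1}\|\le\Pi_n\|u_n\|-\Pi_{n+1}\|u_{n+1}\|.$$
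We may thus define $r_n=0$ and
$$s_n=t_n=\frac{\varepsilon}{\Pi_n}\sum_{i\ge n}\gamma_i\Pi_i\langle\one,u_{i+1}\rangle ,$$
and we have $0<t_n\le\varepsilon\sqrt m\,\|u_n\|/\kappa\le\langle\one,u_n\rangle$. In particular, $s_1\le1$, $\delta_n=0$ and $\Lambda(t_n,u_n)\le0$.
The identity $s_n=(1+\kappa\gamma_n)s_{n+1}+\varepsilon\gamma_n\langle\one,u_{n+1}\rangle$ gives (\ref{E1}), and (\ref{E2}) with equality.
Relation (\ref{E3}) holds because $\Lambda(t_{n+1},u_{n+1})\le0$, and (\ref{E4}) holds by assumption.
This is a proximal sequence with $s_n>0$ for all $n$, so it does not terminate.

(b)\ By Lemma \ref{LM1}(b), $s_n>0$ for all $n$. Subtracting (\ref{E2}) from (\ref{E1}), we get
\begin{equation}\label{E5}
\delta_n\ge(1+\kappa\gamma_n)\delta_{n+1}+\varepsilon\gamma_n\langle\one,r_{n+1}\rangle .
\end{equation}
Hence $\{\Pi_n\delta_n\}$ is nonincreasing. From (\ref{E1}) we also have $s_n\ge(1+\kappa\gamma_n)s_{n+1}-\kappa\gamma_n\delta_{n+1}$, that is,
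$$\Pi_{n+1}s_{n+1}\le\Pi_ns_n+\frac{\kappa\gamma_n}{1+\kappa\gamma_n}\,\Pi_{n+1}\delta_{n+1}.$$
If some $\delta_n$ were negative, the last term would from then on be at most a fixed negative number, and $s_n$ would become negative.
So $\delta_n\ge0$ for all $n$.

Suppose that $\delta_n>0$ for all $n$, and let $\rho_n$ be the first coordinate of $r_n$. By (\ref{E3}) and (\ref{E5}),
\begin{align*}
0\le\rho_n&\le(1+\kappa\gamma_n)\rho_{n+1}-\varepsilon\gamma_n\delta_{n+1},\\
\delta_n&\ge(1+\kappa\gamma_n)\delta_{n+1}+\varepsilon\gamma_n\rho_{n+1}.
\end{align*}
With $\omega_n=\rho_n/\delta_n$ and $\theta_n=\varepsilon\gamma_n/(1+\kappa\gamma_n)$, this gives
$\omega_n\le(\omega_{n+1}-\theta_n)/(1+\theta_n\omega_{n+1})$, or
$$\arctan\omega_{n+1}\ge\arctan\omega_n+\arctan\theta_n .$$
This is impossible, since $\inf_n\theta_n>0$.

Thus some $\delta_n$ vanishes, and so do all later ones. Then (\ref{E5}) gives $r_n=0$, and (\ref{E3}) gives $\Lambda(t_n,u_n)\le0$, for all large $n$.
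For such $n$ we have $u_n\in C$ and $\langle\one,u_n\rangle\ge t_n=s_n>0$. By (\ref{E4}), a tail of $\{u_n\}$ is a proximal sequence of $L$.
\end{proof}

\subsection{Piecewise Linear Iterations}

A \textit{system} $(A,W)$ consists of a $k\times k$ matrix $A$ with first row $(1,0,\ldots,0)$ and a nonempty polytope $W\subset\R^k_+$
all of whose points have first coordinate $1$. An \textit{orbit} of the system is an infinite sequence $w_0,w_1,\ldots$ in $W$ with $w_{n+1}=(Aw_n)_+$.
The next lemma restates Theorem \ref{BBKT} in these terms.

\begin{Lemma}\label{LM2}
No algorithm decides whether a given system has an orbit.
\end{Lemma}

\begin{proof}
Let $S$ and $\varphi$ be as in Theorem \ref{BBKT}. Each iterate $\varphi^j$ agrees with $S^j$ near the origin, so $\varphi$ is not nilpotent if $S^q\ne0$.
We may therefore assume that $S^q=0$. Compute $\theta\in(0,1]$ such that $\varphi^q(x)=0$ whenever $\|x\|_1<\theta$.
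If $\varphi$ is not nilpotent, the nested compact sets
$$\{x\in[-1,1]^q:\|\varphi^j(x)\|_1\ge\theta\text{ for } 0\le j\le n\},\quad n=1,2,\ldots,$$
are all nonempty. Hence $\varphi$ is not nilpotent if and only if it has a trajectory $\{x_n\}$ in $[-1,1]^q$ with $\|x_n\|_1\ge\theta$ for all $n$.

For $w=(w^0,w^1,\ldots,w^4)\in\R\times(\R^q)^4$, put
\begin{gather*}
\pi(w)=w^1-w^2-w^3+w^4,\qquad \psi(w)=\langle\one,w^1-w^2+w^3-w^4\rangle,\\
Aw=\big(w^0,\ S\pi(w),\ S\pi(w)-w^0\one,\ -S\pi(w),\ -S\pi(w)-w^0\one\big).
\end{gather*}
Let $Z(x)=(1,Sx,Sx-\one,-Sx,-Sx-\one)_+$. Then $\pi(Z(x))=\varphi(x)$ and $\psi(Z(x))=\|\varphi(x)\|_1$, and $(Aw)_+=Z(\pi(w))$ when $w^0=1$. Let
$$W=\Big\{w:\ w^0=1,\ \ 0\le w\le\Big(1+\sum_{i,j}|S_{ij}|\Big)\one,\ \ \psi(w)\ge\theta\Big\}.$$
A trajectory as above gives the orbit $w_n=Z(x_n)$. Conversely, an orbit gives such a trajectory $x_n=\pi(w_{n+1})$.
So $(A,W)$ has an orbit if and only if $\varphi$ is not nilpotent.
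\end{proof}

\subsection{Simulation by Proximal Sequences}

We store the current point of an orbit in a ring of six registers, which a rotating clock opens and erases in turn.
Clocked registers are a familiar device for simulating discrete maps, see, e.g., Branicky \cite{B95}.
Here the simulation must remain exact when the steps vary, and it must be compatible with positive definiteness.
For this reason the registers store points only up to a positive factor, and they drive the clock through a weak resonant feedback,
which keeps its amplitude comparable with theirs.

\begin{Lemma}\label{LM3}
From a system $(A,W)$ one can compute a square matrix $G$, a polyhedral cone $C$ of nonnegative vectors, a diagonal matrix $D$ with positive diagonal, and
numbers $\tau\in(0,1/2]$ and $\eta_*>0$, such that $D(I+G)D^{-1}$ is positive definite and the following hold.
\begin{itemize}
\item[{\rm (a)}] If $(A,W)$ has an orbit, then $G$ has a proximal sequence in $C\setminus\{0\}$ for every choice of steps $\eta_n\in[1-\tau,1+\tau]$.
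\item[{\rm (b)}] If $G$ has a proximal sequence in $C\setminus\{0\}$ with admissible steps $\{\eta_n\}$, then $(A,W)$ has an orbit, and $\eta_n\ge\eta_*$ for infinitely many $n$.
\end{itemize}
\end{Lemma}

\begin{proof}
\textit{The construction.} Choose $g\in(0,1/2]$ with $g\|A\|<1$ and $\beta\ge\max_{w\in W}\|w\|$, and put $K=16\beta/g^2$. The matrix
$$B=\frac13\begin{pmatrix}2&-1&2\\2&2&-1\\-1&2&2\end{pmatrix}$$
is a rotation through $\pi/3$ about the axis $\one$, so it is orthogonal and positive definite. Indices $i,j,l$ are taken modulo $6$.
The vectors $v_j=B^{-j}(1,2,3)^T$ are the six permutations of $(1,2,3)^T$. Put $b_j=(I+gB^{-1})^{-1}v_j$, so that $b_j+gb_{j+1}=v_j$.
The linear functionals
$$f_j(c)=\Big(3+\frac{18}{g}\Big)\Big(\langle v_j,c\rangle-\frac73\langle\one,c\rangle\Big)+\frac13\langle\one,c\rangle$$
satisfy $f_j(v_j)=2$ and $f_i(v_j)\le-1-18/g$ for $i\ne j$. Choose $\rho\in(0,1)$ so small that, on the closed ball $V_j$ with centre $v_j$ and radius $\rho$,
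\begin{equation}\label{FJ}
1\le f_j\le3\qquad\text{and}\qquad f_i\le-18/g\quad\text{for } i\ne j.
\end{equation}
All coordinates of the points of $V_j$ lie in $(0,4)$.

The variable is $u=(c,e,\tilde e,z)$. Here $c\in\R^3$ is the clock, $e,\tilde e\in\R^6$ record its phase, and $z=(z^0,\ldots,z^5)$ consists of the registers $z^i\in\R^k$.
We write $y^i$ for the first coordinate of $z^i$. For a parameter $\mu\ge0$, define the components of $Gu$ by
\begin{align*}
(Gu)_c&=\frac{1+\mu}{g}Bc-c-\mu\sum_iy^ib_i, &
(Gu)_{e^i}&=-f_i(c),\\
(Gu)_{z^i}&=-gAz^{i-1}+K\Big(\sum_{l\ne i,i+1}e^l\Big)\one, &
(Gu)_{\tilde e^i}&=-f_i(c)+\sum_{l\ne i}e^l .
\end{align*}
For $\mu=0$, the matrix $I+G$ is block lower triangular in the order $c,e,\tilde e,z$. Its diagonal blocks are $B/g$, $I$, $I$ and $I-g\mathcal A$,
where $(\mathcal Az)^i=Az^{i-1}$. Since $\|\mathcal A\|=\|A\|$, they are all positive definite.
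Hence $D(I+G)D^{-1}$ is positive definite for $D=\mathrm{diag}(I,\vartheta I,\vartheta^2I,\vartheta^3I)$ and small $\vartheta>0$.
Fix such a $D$, and then fix $\mu>0$ so small that positive definiteness persists.

For $\eta$ near $1$, define affine maps of $\R^3$ by
$$\Psi_{j,\eta}(x)=\big[g(1-\eta)I+\eta(1+\mu)B\big]^{-1}\big(\eta^{-1}x+\mu(b_j+g\eta b_{j+1})\big).$$
Since $\Psi_{j,1}(x)-v_{j+1}=B^{-1}(x-v_j)/(1+\mu)$, the map $\Psi_{j,1}$ sends $V_j$ into the interior of $V_{j+1}$.
Choose $\tau\in(0,1/2]$ such that $\Psi_{j,\eta}$ is defined and
\begin{equation}\label{PSI}
\Psi_{j,\eta}(V_j)\subset V_{j+1}\quad\text{for all } j \text{ and all } \eta\in[1-\tau,1+\tau].
\end{equation}

Finally, let $C_j$ be the polyhedral cone of all $u\ge0$ such that
\begin{gather*}
\tilde e=e,\qquad e^i=0\ \text{ for } i\ne j,\qquad z^i=0\ \text{ for } i\ne j-1,j,\qquad z^{j-1},z^j\in\R_+W,\\
y^j\le y^{j-1},\qquad \frac g4\,y^{j-1}\le e^j\le4y^{j-1},\qquad c\le4y^{j-1}\one .
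\end{gather*}
Put $C=C_0+\cdots+C_5$ and $\eta_*=1/(4K)$. A nonzero element of $C_j$ has $y^{j-1}>0$ and $e^j>0$.
Consequently, a nonzero element of $C$ has $e\ne0$, and it belongs to $C_j$ if $e^i=0$ for all $i\ne j$.

For later use, the relations (\ref{CP}) for $e$ and $z$ can be written as
\begin{align}
e^i_{n+1}&=\big(e^i_n+\eta_nf_i(c_{n+1})\big)_+,\label{EE}\\
z^i_{n+1}&=\Big(z^i_n+\eta_ngAz^{i-1}_{n+1}-\eta_nK\Big(\sum_{l\ne i,i+1}e^l_{n+1}\Big)\one\Big)_+ .\label{EZ}
\end{align}

\textit{Proof of} (a). Let $\{w_n\}$ be an orbit. Put $\eta_0=\alpha_0=1$ and $\alpha_{n+1}=g\eta_n\alpha_n$.
Let $\hat c_1=v_1$ and $\hat c_{n+1}=\Psi_{n,\eta_n}(\hat c_n)$, so that $\hat c_n\in V_n$ by (\ref{PSI}).
For $n\ge1$ and $j\equiv n \pmod 6$, define $u_n$ by
$$c_n=\alpha_n\hat c_n,\qquad e_n^j=\tilde e_n^j=\eta_{n-1}f_j(c_n),\qquad z_n^{j-1}=\alpha_{n-1}w_{n-1},\qquad z_n^j=\alpha_nw_n,$$
with all other components equal to zero. Since $1/2\le\eta_n\le3/2$, we have by (\ref{FJ})
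\begin{equation}\label{AMP}
\frac g2\,\alpha_{n-1}\le\alpha_n\le\frac34\,\alpha_{n-1},\qquad \frac12\,\alpha_n\le e^j_n\le\frac92\,\alpha_n .
\end{equation}
It follows that $u_n\in C_j\setminus\{0\}$.

We check the step from $n$ to $n+1$, now with $j\equiv n+1$. After division by $\eta_n\alpha_n$, the equality $c_n=c_{n+1}+\eta_n(Gu_{n+1})_c$
is the definition of $\hat c_{n+1}$. Relation (\ref{EE}) holds for $i=j$ because $e_n^j=0$. It holds for $i\ne j$ because
$$e^i_n+\eta_nf_i(c_{n+1})\le\tfrac92\alpha_n-18\eta_n^2\alpha_n\le0 .$$
The relations for $\tilde e$ follow, since the additional term in $(Gu_{n+1})_{\tilde e^i}$ is zero for $i=j$ and nonnegative otherwise.
For $i=j-1$ and $i=j$, relation (\ref{EZ}) states that $z^{j-1}_{n+1}=z^{j-1}_n$ and $z^j_{n+1}=\alpha_{n+1}(Aw_n)_+$, and both are true.
For the other four indices, the vector $z_n^i+\eta_ngAz^{i-1}_{n+1}$ equals $\alpha_{n-1}w_{n-1}$ if $i=j-2$, equals $\eta_n\alpha_{n+1}gAw_{n+1}$ if $i=j+1$, and is zero otherwise.
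By (\ref{AMP}), its norm is at most
$$4\beta\alpha_{n+1}/g^2=K\alpha_{n+1}/4\le\eta_nKe^j_{n+1}.$$
So the right-hand side of (\ref{EZ}) vanishes, as required.

\textit{Proof of} (b). Let $\{u_n\}$ be the given sequence. For $n\ge2$, choose $j$ with $e^j_n=\tilde e^j_n>0$.
In the step from $n-1$ to $n$, relation (\ref{CP}) is an equality in both of these coordinates. Since $e_{n-1}=\tilde e_{n-1}$, subtracting the two equalities gives $\sum_{l\ne j}e_n^l=0$.
Thus $u_n\in C_{j(n)}$ for a unique index $j(n)$, which we call the phase at time $n$.

Let $n\ge2$ and $j=j(n+1)$. Then (\ref{EZ}) gives
\begin{equation}\label{HOLD}
z^{j-1}_{n+1}=z^{j-1}_n,\qquad z^j_{n+1}=\big(z^j_n+\eta_ngAz_n^{j-1}\big)_+ .
\end{equation}
As $z^{j-1}_{n+1}\ne0$, the first equality shows that $j(n)$ is $j$ or $j-1$. So at each step the phase stays fixed or advances by one.
While it stays equal to $j$, the number $y^{j-1}>0$ is constant and $y^j$ increases by $\eta_ngy^{j-1}$ per step.
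Since $y^j\le y^{j-1}$ and the steps are admissible, the phase advances infinitely often.

Suppose that it advances from $j-1$ at time $n$ to $j$ at time $n+1$. Then $z^j_n=0$, and $z^{j-1}_n$ is a positive multiple of some $w\in W$.
By (\ref{HOLD}) and induction, $z^j$ is a positive multiple of $(Aw)_+$ for as long as the phase remains $j$.
Since $(Aw)_+$ has first coordinate $1$, it is the point of $W$ associated in the same way with the next advance.
The successive advances therefore produce an orbit.

At such an advance we also have $z^{j-2}_{n+1}=z^{j-3}_{n+1}=0$. Using (\ref{EZ}) with $i=j-2$, then (\ref{HOLD}) and the definitions of $C_j$ and $C_{j-1}$, we obtain
$$0<y_n^{j-2}\le\eta_nKe^j_{n+1}\le4\eta_nKy^{j-1}_{n+1}=4\eta_nKy_n^{j-1}\le4\eta_nKy_n^{j-2}.$$
Hence $\eta_n\ge\eta_*$.
\end{proof}

\subsection{Application to the Exact Proximal Point Method}

We can now prove the main result. Adding a large multiple of the identity to the matrix will stretch the interval
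$[1-\tau,1+\tau]$ of Lemma \ref{LM3} over a whole half-line of steps.

\begin{Theorem}\label{TH3}
From a system $(A,W)$ and a rational number $a>0$, one can compute a ray problem and a number $\gamma_*>0$ with the following properties.
\begin{itemize}
\item[{\rm (a)}] If $(A,W)$ has no orbit, the finite termination property holds for all admissible steps.
\item[{\rm (b)}] If $(A,W)$ has an orbit, the finite termination property fails for every sequence of steps in $[a,\infty)$.
\item[{\rm (c)}] In both cases, it holds for all admissible steps in $(0,\gamma_*)$.
\end{itemize}
\end{Theorem}

\begin{proof}
Take $G,C,D,\tau,\eta_*$ from Lemma \ref{LM3}. For $\lambda\ge2$, put
$$L=\lambda D(I+G)D^{-1}-I,\qquad \eta(\gamma)=\frac{\lambda\gamma}{1+(\lambda-1)\gamma}.$$
The function $\eta$ is increasing, and $\eta(\gamma)\le\lambda\gamma$. On $[a,\infty)$ its values lie between $\eta(a)$ and $\lambda/(\lambda-1)$, both of which tend to $1$ as $\lambda\to\infty$.
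Fix $\lambda$ so large that $L$ is positive definite and $|\eta(\gamma)-1|\le\tau$ for all $\gamma\ge a$. Put $\gamma_*=\eta_*/\lambda$.

Given steps $\{\gamma_n\}$, let $\Theta_1=1$ and $\Theta_{n+1}=(1+(\lambda-1)\gamma_n)\Theta_n$. We have
$$D^{-1}(I+\gamma_nL)D=\big(1+(\lambda-1)\gamma_n\big)\big(I+\eta(\gamma_n)G\big),$$
and multiplication by a positive diagonal matrix preserves coordinatewise inequalities and equalities.
By (\ref{CP}), $\{u_n\}$ is a proximal sequence of $L$ in $DC\setminus\{0\}$ with steps $\gamma_n$ if and only if
$\{\Theta_nD^{-1}u_n\}$ is a proximal sequence of $G$ in $C\setminus\{0\}$ with steps $\eta(\gamma_n)$.

Take the ray problem that Theorem \ref{TH2} associates with $L$ and the cone $DC$.
Assertion (b) follows from Lemma \ref{LM3}(a) and Theorem \ref{TH2}(a).
Conversely, suppose that the ray problem has a nonterminating proximal sequence with admissible steps $\gamma_n$. The steps $\eta(\gamma_n)$ are also admissible.
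By Theorem \ref{TH2}(b) and Lemma \ref{LM3}(b), the system has an orbit, and $\lambda\gamma_n\ge\eta(\gamma_n)\ge\eta_*$ for infinitely many $n$.
This proves (a) and (c).
\end{proof}

\begin{Corollary}\label{CO1}
Fix any admissible sequence $\{\gamma_n\}$. No algorithm decides whether a given ray problem has the finite termination property for $\{\gamma_n\}$.
Likewise, no algorithm decides whether it has this property for all admissible steps.
\end{Corollary}

\begin{proof}
Choose a rational $a\in(0,\inf_n\gamma_n]$. For the ray problem of Theorem \ref{TH3}, each of the two properties is equivalent to the absence of an orbit of $(A,W)$.
Now apply Lemma \ref{LM2}.
\end{proof}

\begin{Corollary}\label{CO2}
Fix a rational $\gamma>0$. For a ray problem with the finite termination property for the constant step $\gamma$, let $\ell(p,M)$ be the least number of iterations
that suffices for all starting points. Then $\ell(p,M)$ is finite, but it is not bounded above by any total computable function of $(p,M)$.
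\end{Corollary}

\begin{proof}
Finiteness is Lemma \ref{LM1}(c). Suppose that a computable bound $\bar\ell(p,M)$ exists, and let $J$ be the iteration map.
The finite termination property is then equivalent to $J^{\bar\ell(p,M)}(X)\subset X^*$.
By (\ref{CP}), this inclusion is a first-order statement about real numbers, so it is decidable \cite{T51}. This contradicts Corollary \ref{CO1}.
\end{proof}

\begin{Corollary}\label{CO3}
There is a monotone linear complementarity problem that has the finite termination property for every sufficiently small constant step,
but for no sequence of steps in $[1,\infty)$.
\end{Corollary}

\begin{proof}
Apply Theorem \ref{TH3} with $a=1$, $A=(1)$ and $W=\{1\}$.
\end{proof}

\begin{Remark}
For affine problems on polyhedra, the conditions of Rockafellar \cite{R76}, Luque \cite{L84} and Marcotte and Zhu \cite{MZ98} are first-order statements about the data.
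By Corollary \ref{CO1}, every decidable sufficient condition misses some problem on which the method always terminates.
There is no conflict with necessary and sufficient criteria such as \cite[Theorem 4.2]{AAN17}, which refer to the limiting behaviour of a given sequence.
By homogeneity, Corollary \ref{CO2} remains true if only starting points with $\dist(x_1,X^*)\le1$ are allowed.
So no computable quantity can replace $\alpha$ in Theorem \ref{AAN} for ray problems.
Corollary \ref{CO3} contrasts with the weakly sharp case, in which a single sufficiently long step reaches a solution \cite{XZ05,AAN17}.
\end{Remark}

\begin{Remark}
With admissible steps, a nonterminating proximal sequence of a ray problem converges to $(1,0)$, while $\xi_n\ne0$ for all $n\ge2$ by (\ref{RAY}).
Hence a sequence eventually has the same zero coordinates as its limit if and only if it terminates.
Finite identification from every starting point is therefore also undecidable for monotone linear complementarity problems.
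For linear programming, in contrast, the primal-dual hybrid gradient method always identifies the zero coordinates of its primal limit \cite{PDHG}.
In all our undecidability statements the dimension is part of the input. We do not know whether they hold in some fixed dimension.
\end{Remark}


\end{document}
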